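# HOW MUCH MEMORY DOES A RANDOM WALK BANDIT NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cesari, Colomboni, Paravalos and Singal introduced a two-armed bandit in which one arm pays zero and the other pays the position of a simple random walk. They bounded the regret of a policy that stores a single integer by $O(T^{5/6}\ln^{2/3}T)$. We ask how many values that integer has to take. For randomized policies with $S\ge2$ memory states, we determine the optimal regret up to absolute constants, uniformly in $S$. It is $S\,T^{1/2+1/S}(\ln T)^{2-4/S}$ for $S\le\ln T$, and $\sqrt T(\ln^2T+\ln^4T/S)$ for $S\ge \ln T$. In particular, the earlier bound is, logarithm included, the optimal rate for three states. We also determine the memory needed to come within a constant factor of unrestricted policies. It is $\Theta(\ln T)$ states with a free clock, $\Theta(\ln^2T)$ with arbitrary randomization, $\Theta(\ln^3T)$ with one fair coin per round, and $\Theta(T/\ln^2T)$ with none of these.

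## 1 Setting

Let $(X_t)_{t\ge0}$ be a simple symmetric random walk with $X_0=0$. In round $t$ the learner either *probes* the walk ($A_t=1$) or *waits* ($A_t=0$). It earns and observes $Y_t=A_tX_t$.

A *machine* consists of a set $\mathcal Q$ of $S$ states, an initial state $Q_0$, and two maps $\mathsf a,\mathsf f$. These may depend on the horizon $T$.

**Online Protocol**

For $t=1,\dots,T$:

1. The machine receives an auxiliary input $U_t$, independent of the walk.
2. It plays $A_t=\mathsf a(Q_{t-1},U_t)$ and earns $Y_t$.
3. It moves to the state $Q_t=\mathsf f(Q_{t-1},U_t,Y_t)$.

**Information Structure**

The machine reads the current reward in full, but only its state survives to the next round. We consider four classes, each of which can simulate the previous one.

- **det:** $U_t$ is constant.
- **fair:** the $U_t$ are independent fair bits.
- **rand:** the $U_t$ are independent and uniform on $[0,1]$.
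- **clock:** $U_t$ consists of such a uniform variable and the round number $t$.

In the first three classes, any record of elapsed time counts as memory. Every unrestricted policy is a rand machine whose states are the finitely many histories.

**Oracle and regret**

The regret against the oracle that always plays the better arm is
$$R_T:=\sum_{t=1}^T\big((X_t)_+-A_tX_t\big).$$
Every summand is nonnegative. We write $\mathcal R_{\rm rand}(S,T)$ for the infimum of $\mathbb E[R_T]$ over rand machines with $S$ states, and similarly for the other classes.

Throughout, $L:=\ln T$, and $T$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. A *scale* is a number $y\in\{1,2,4,\dots\}$.

## 2 Challenges

The model is due to Cesari, Colomboni, Paravalos and Singal (*Random Walk 2-Armed Bandits*, 2025), who place the optimal regret between $c\sqrt T$ and $CT^{5/6}L^{2/3}$. Their policy sleeps for about $y^2/L$ rounds after seeing the walk at depth $y$, and our upper bounds build on this rule. They make small memory a design principle, but their integer ranges over polynomially many values. Finding the true requirement raises three difficulties.

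1. **Small timers are imprecise.** One randomized state can produce a sleep of any mean. Its duration has an exponential tail, however, and oversleeping is expensive.
2. **States can be shared.** The walk visits about $L$ scales. A lower bound must cover arbitrary Markov chains in which the same states help to time many scales.
3. **Probabilities can hide memory.** A transition of probability $1/T$ is itself a resource. The fair class charges for it.

Bandits with random-walk means in a bounded interval were studied by Slivkins and Upfal (COLT 2008). Finite-memory bandits go back at least to Cover (1968) and Cover and Hellman (1970). Berg, Ordentlich and Shayevitz (arXiv:2312.15225) survey the roles of clocks and randomness in finite-memory inference. Recent memory bounds concern stochastic bandits (Huang, Lyu, Zhu and Huang, arXiv:2603.13742) and adversarial bandits (Brukhim, Cesa-Bianchi and Ciliberto, arXiv:2603.00803). That randomness shrinks counters exponentially is known from Morris (1978); see also Nelson and Yu (arXiv:2010.02116).

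Our lower bound borrows two ideas from the theory of phase-type distributions. Aldous and Shepp (*The least variable phase type distribution is Erlang*, 1987) use the martingale built from mean absorption times. O'Cinneide (*Phase-type distributions and majorization*, 1991) strengthens their result to a convex-order comparison with sums of exponential stages. Proposition 3.5 is a finite-horizon tail estimate in this spirit, which also allows fast states to be discarded.

## 3 Algorithm

Our machines assign a timer to each sufficiently large scale. Timers are of two kinds.

A **staged timer** runs $k$ independent copies of a *stage* of mean duration $g$, one after another. Its *length* is $w:=kg$. We use three stages:

- a single round (one state, $g=1$);
- a geometric number of rounds (one state, any $g\ge1$);
- the wait for $b$ consecutive heads of a fair coin ($b$ states, $g=2^{b+1}-2$).

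A **periodic timer** of integer length $w$ uses one state and the clock. It probes in the next round divisible by $w$. For this timer we set $g:=0$.

**Algorithm Timers**

**Input:** a threshold $z\ge4$, and for each scale $y$ with $y^2\ge z$ a timer with parameters $g_y$ and $w_y\le\min\{y^2,T\}$.

**Initialize:** the state is READY. Then, in each round $t$:

1. **If** the state is READY, or is a periodic timer whose length divides $t$, probe. If $X_t\in(-2y,-y]$ for a scale with $y^2\ge z$, start the timer of $y$. Otherwise move to READY.
2. **Else** wait and advance the timer. A staged timer that finishes moves to READY.

**Theorem 3.1.** *Let $S\ge2$.*

*(i) With arbitrary randomization,*
$$\mathcal R_{\rm rand}(S,T)\asymp\begin{cases}S\,T^{1/2+1/S}L^{2-4/S},&S\le L,\\ \sqrt T\,(L^2+L^4/S),&S\ge L.\end{cases}$$

*(ii) With a clock,*
$$\mathcal R_{\rm clock}(S,T)\asymp\begin{cases}S\,T^{1/2+1/S}L^{1-2/S},&S\le L,\\ \sqrt T\,L^2,&S\ge L.\end{cases}$$

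*(iii) With a fair coin, $\mathcal R_{\rm fair}(S,T)\asymp\sqrt T(L^2+L^5/S)$ for $S\ge L^2$. Moreover, fix $\beta\in(0,1)$ and let $s(\beta):=\sum_{j\ge1}(1-j\beta)_+$. Then*
$$\mathcal R_{\rm fair}\big(\lfloor s(\beta)\log_2T\rfloor,T\big)=T^{1/2+\beta+o(1)}.$$

*(iv) With no auxiliary input, $\mathcal R_{\rm det}(S,T)\asymp\sqrt TL^2+T^{3/2}/S$.*

For example, $\mathcal R_{\rm rand}(2,T)\asymp T$ and $\mathcal R_{\rm rand}(3,T)\asymp T^{5/6}L^{2/3}$. Two bits of memory already give $T^{3/4}L$. Since the optimal regret is nonincreasing in $S$, the theorem has the following consequence.

**Corollary 3.2.** *The unrestricted optimal regret has order $\sqrt TL^2$. For every sufficiently large fixed $A$, the least number of states giving regret at most $A\sqrt TL^2$ is:*

| clock | rand | fair | det |
|---|---|---|---|
| $\Theta(\ln T)$ | $\Theta(\ln^2T)$ | $\Theta(\ln^3T)$ | $\Theta(T/\ln^2T)$ |

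To prove the theorem, we first bound the regret from both sides by sums over scales. We then study how $S$ states can be distributed among those scales.

### 3.1 Regret Decomposition

Let the machine keep running after round $T$. Let $\mathcal F_t$ be generated by the walk and the inputs up to time $t$, and put
$$W_t:=\inf\{s\ge1:A_{t+s}=1\}.$$
Waiting reveals nothing, so $W_t$ is a function of $Q_t$ and the later inputs. Hence, **given $\mathcal F_t$, it is independent of the future increments of the walk**. We use this repeatedly.

The *block* of a probe at time $t$ consists of the rounds $t,\dots,t+W_t-1$. Its regret is counted only up to round $T$.

**Lemma 3.3.** *Put $\omega_y:=\min\{1,T^2/y^4\}$ and*
$$\mu_y:=\inf\big\{\theta^{-3}e^{-\theta y+\theta^2w_y}:\theta>0,\ \theta^2g_y\le1\big\}.$$
*Then, with the sum taken over scales, Timers satisfies*
$$\mathbb E[R_T]\le C\sqrt T\Big(z+\sum_{\sqrt z\le y\le T}\omega_y\,\frac{y(y+\mu_y)}{w_y}\Big).$$

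*Proof.* A probe that starts no timer sees a value above $-2\sqrt z$. By Lemma 5.1(a), these probes cost at most $Cz\sqrt T$ in expectation.

Consider a probe that starts the timer of $y$. Let $W$ be the length of its block, and write $w=w_y$. The probe costs at most $2y$. Since $x_+\le e^{\theta x}/\theta$ and $\mathbb E e^{\theta X_s}\le e^{\theta^2s/2}$, the rest of the block costs in expectation at most
$$\mathbb E\sum_{s=1}^{W-1}\theta^{-1}e^{-\theta y+\theta^2s/2}\le2\theta^{-3}e^{-\theta y}\,\mathbb Ee^{\theta^2W/2}.$$
If $\theta^2g_y\le1$, the last expectation is at most $2e^{\theta^2w}$. This follows from $W\le w$ for periodic timers and from Lemma 5.2 for staged ones. The block therefore costs at most $2y+4\mu_y$.

It remains to show that the expected number $\nu_y$ of such probes is at most $C\omega_yy\sqrt T/w$. Call a round $t\le2T$ *marked* if $y/2\le|X_t|\le3y$. By Lemma 5.1(a), this has probability at most $C\omega_yy/\sqrt t$.

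For a staged timer, Lemmas 5.1(b) and 5.2 show that each block contains at least $cw$ marked rounds in conditional expectation. Blocks are disjoint, so $cw\nu_y\le C\omega_yy\sqrt T$.

For a periodic timer, Lemma 5.1(b) shows that the next probe is at a marked multiple of $w$ with conditional probability at least $c$. Hence
$$c\nu_y\le\sum_{i\le2T/w}\frac{C\omega_yy}{\sqrt{iw}}\le \frac{C\omega_yy\sqrt T}{w}.\qquad\square$$

For the lower bounds, let $K,\ell_0$ be the absolute constants of Lemma 5.1(d). Put $N:=\lfloor T/4\rfloor$, and let $\mathcal Y$ be the set of scales in $[e^{\ell_0},\sqrt N/2]$.

Let $R_y^+$ be the regret of the waiting rounds with $X_t\in[y,4y]$. Let $R_y^-$ be the regret of the blocks whose probe sees a value in $[-4y,-y]$. A number lies in at most three of the intervals $[y,4y]$, so
$$\sum_{y\in\mathcal Y}(R_y^++R_y^-)\le6R_T.\tag{1}$$

A rand machine defines a *waiting chain* $(Z_s)$ on $\mathcal Q\cup\{\partial\}$. It follows the state of the machine and is absorbed at $\partial$ at the first probe. Let $W$ be its absorption time, so that $W_t$ given $\mathcal F_t$ has the law of $W$ under $\mathbb P_{Q_t}$. Define
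$$h(q):=\mathbb E_q[W\wedge N],\qquad m_y(q):=\sum_{s=1}^{2N}\mathbb P_q(W>s)\,\mathbb E(X_s-4y)_+,$$
with $h(\partial)=0$. The *price* of the scale $y$ is
$$\Lambda(y):=\min\Big\{y^2,\ \min_{q\in\mathcal Q}\frac{y\,(y+m_y(q))}{h(q)}\Big\}.$$

**Lemma 3.4.** *Every rand machine satisfies $\mathbb E[R_T]\ge c\sqrt T\sum_{y\in\mathcal Y}\Lambda(y)$.*

*Proof.* Fix $y\in\mathcal Y$. Consider the disjoint windows $(t_0,t_0+2y^2]$, where $t_0\le N$ is a positive multiple of $2y^2$. They all end by time $2N$. Call a window *good* if $X_{t_0}\in[-3y,-2y]$. By Lemma 5.1(c), the expected number of good windows is at least $c\sqrt T/y$.

Condition on $\mathcal F_{t_0}$ for a good window, and let $p$ be the probability that $W_{t_0}>y^2$. For $y^2/2\le s\le y^2$, Lemma 5.1(c) gives $X_{t_0+s}\in[y,4y]$ with probability at least $c$. The window thus contributes at least $cpy^3$ to $R_y^+$ in expectation.

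With probability at least $c(1-p)$, we have $W_{t_0}\le y^2$ and the walk stays in $[-4y,-y]$ throughout the window. Let $\mathcal P$ be the set of probes in the window that see a value in $[-4y,-y]$. On this event their blocks cover the second half of the window. As $N\ge y^2$,
$$\mathbb E\sum_{t\in\mathcal P}h(Q_t)=\mathbb E\sum_{t\in\mathcal P}(W_t\wedge N)\ge c(1-p)y^2.$$
Given $\mathcal F_t$, the block of $t\in\mathcal P$ has expected regret at least $y+m_y(Q_t)\ge\Lambda(y)h(Q_t)/y$. These blocks therefore contribute at least $c(1-p)y\Lambda(y)$ to $R_y^-$.

Since $\Lambda(y)\le y^2$, each good window contributes at least $cy\Lambda(y)$ in total. Sum over windows and apply (1). $\square$

### 3.2 Upper Bound

Call a timer *safe* for $y\le T$ if $g\le y^2/(64L^2)$ and $w\le y^2/(64L)$. Taking $\theta=8L/y$ then gives $\mu_y\le y^3T^{-7}\le1$. We also use $\sum_y\omega_y\le CL$ and $\sum_y\omega_yy^2\le CT$. Each bound below is an application of Lemma 3.3.

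**Few states, with randomization or a clock.** Let $2\le S\le L$. For rand machines, take $\alpha=2$ and timers with one geometric stage. For clock machines, take $\alpha=1$ and periodic timers. Put
$$r:=(T/L^{2\alpha})^{1/S}\ge2,\qquad\rho:=rL^\alpha,\qquad z_1:=\rho,\qquad z_j:=\rho^2r^{j-2}\quad(2\le j\le S).$$
Then $z_S=T$. Use the threshold $z_1$ and $S-1$ timers. Timer $j$ serves the scales with $z_j\le y^2<z_{j+1}$, and the last timer also serves all larger scales. Timer 1 has length $\lfloor\rho\rfloor$, and timer $j\ge2$ has length $\lfloor z_j/(64L^\alpha)\rfloor$.

Over the scales of any one timer, $\sum\omega_yy^2/w_y\le C\rho$. The timers $j\ge2$ are safe. For timer 1, the choice $\theta=\rho^{-1/2}$ gives $\mu_y\le e\rho^{3/2}e^{-y/\sqrt\rho}$, so $\sum y\mu_y/w_y\le C\rho$. The regret is at most
$$CS\rho\sqrt T=CS\,T^{1/2+1/S}L^{\alpha(1-2/S)}.$$
A clock machine with $S\ge L$ uses just $\lfloor L\rfloor$ states and has regret at most $C\sqrt TL^2$.

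**Many states, with randomization or a fair coin.** Fix an integer $1\le k\le L$ and take $z=128L^2$. For $z\le y^2\le T$, let $g_y$ be the largest number of the form $2^{b+1}-2$ not exceeding $y^2/(64L^2)$. Give $y$ a timer with $k$ stages of mean $g_y$. Larger scales reuse the last timer.

All these timers are safe, and $w_y\asymp k\min\{y^2,T\}/L^2$. The regret is at most $C\sqrt T(L^2+L^3/k)$.

Geometric stages need at most $1+\frac k2\log_2T\le kL$ states. Fair-coin stages need at most $1+k\sum_{y\le\sqrt T}2\log_2y\le kL^2$ states. Take $k=\lfloor\min\{S/L,L\}\rfloor$ in the first case and $k=\lfloor\min\{S/L^2,L\}\rfloor$ in the second.

**Logarithmically many states, with a fair coin.** For each $j\ge1$ with $j\beta<1$, use a one-stage timer with $b_j=\lfloor(1-j\beta)\log_2T\rfloor-1$ states. Including READY, this takes at most $s(\beta)\log_2T$ states. For large $T$, timer $j$ has length between $T^{1-j\beta}/4$ and $T^{1-j\beta}$.

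Assign each scale the longest safe timer, if there is one. The shortest length is at most $T^\beta$, so $z\le64L^2T^\beta$. Consecutive lengths have ratio at most $4T^\beta$, so each timer contributes at most $CL^2T^\beta$ to the sum. The regret is $O_\beta(T^{1/2+\beta}L^2)$.

**Deterministic machines.** Take $z=64L^2$, single-round stages, and $w_y=\min\{S-1,T,\lfloor y^2/(64L)\rfloor\}$. These timers are safe and share one countdown with at most $S-1$ states. The regret is at most $C\sqrt T(L^2+T/S)$.

### 3.3 Lower Bound

Except in the final part, we work with a fixed rand machine. This includes fair and det machines.

Let $D$ be the set of states from which the waiting chain cannot reach $\partial$. For an integer $B\ge1$, call $M\subseteq\mathcal Q$ a *$B$-core* if, from every state, the mean hitting time of $M\cup D\cup\{\partial\}$ is at most $B$. Hitting at time zero is allowed, so $\mathcal Q$ is a $1$-core.

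List the values of $h$ on $M$ as $v_1\le\dots\le v_{|M|}$, and put $v_0=0$. The *gaps* of $M$ are $g_i:=v_i-v_{i-1}$. Define
$$F(\gamma):=\sum_{i:\,g_i\le\gamma}g_i.\tag{2}$$
If each term of a positive sequence $(\gamma_j)$ is at least twice the previous one, summing a geometric series for each gap gives
$$\sum_jF(\gamma_j)/\gamma_j\le2|M|.\tag{3}$$

The next proposition is the main step. Crossing a gap of size $g$ takes a time with an exponential tail of scale $g$. A cheap sleep at depth $y$ must therefore be assembled from gaps much smaller than $y^2$.

**Proposition 3.5.** *Put $C_0:=64K$. Suppose that $y\in\mathcal Y$, $\ell_0\le\ell\le y$ and $\Lambda(y)\le e^{-\ell}y^2$.*

*(a) Some state $q$ satisfies $y^2/\Lambda(y)\le h(q)\le4Ky^2/\ell<N$.*

*(b) For every $B$-core with $B\le\min\{y^2/\ell^2,\ y^2/(4\Lambda(y))\}$,*
$$y^2\le4\Lambda(y)\,F(C_0y^2/\ell^2).$$

*Proof.* Let $q$ attain the minimum defining $\Lambda(y)$. Then $h(q)\ge y^2/\Lambda(y)$ and $m_y(q)\le e^{-\ell}yh(q)$.

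Let $n=n(y,\ell)=\lceil Ky^2/\ell\rceil$. The quantity $\mathbb E(X_s-4y)_+$ is nondecreasing in $s$, so by Lemma 5.1(d) it is at least $ye^{-\ell/2}$ for $s\ge n$. Hence
$$\mathbb E_q[(W-n)_+\wedge N]=\sum_{s=n}^{n+N-1}\mathbb P_q(W>s)\le e^{-\ell/2}h(q).\tag{4}$$
It follows that $h(q)\le n+e^{-\ell/2}h(q)$. Thus $h(q)\le2n\le4Ky^2/\ell\le 2y^2<N$, which proves (a).

For (b), put $\gamma:=32n/\ell$. Then $4B\le\gamma\le\min\{n,C_0y^2/\ell^2\}$. Climb through $v_0,v_1,\dots$ until the next gap exceeds $\gamma$ or the list ends, and let $a$ be the value reached. Thus $a\le F(\gamma)$. We claim that
$$h(q)\le2a+2B.\tag{5}$$
Together with (a) and the assumption on $B$, this gives (b).

To prove (5), we may assume $h(q)>a+B$. Then $a+\gamma\le3n\le N$, while $h=N$ on $D$. So, on $H:=M\cup D\cup\{\partial\}$, every value of $\varphi:=(h-a)_+$ is either zero or at least $\gamma$.

Let $\sigma_0$ be the hitting time of $H$. Let $\sigma_{i+1}$ be the first time in $H$ at or after $\sigma_i+B$. Then $\mathbb E_q\sigma_0\le B$, and each later increment has conditional mean at most $2B$.

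The Markov property gives $h(q')\le1+\mathbb E_{q'}h(Z_1)$ for every $q'$. So $h(Z_s)+s$ is a submartingale with bounded increments. Optional stopping yields $\mathbb E_q\varphi(Z_{\sigma_0})\ge h(q)-a-B$ and
$$\mathbb E_q[\varphi(Z_{\sigma_{i+1}})\mid Z_{\sigma_i}]\ge(\varphi(Z_{\sigma_i})-2B)_+\ge(1-2B/\gamma)\,\varphi(Z_{\sigma_i}).$$
Take $i=\lceil n/B\rceil$. Then $\sigma_i\ge n$ and $(1-2B/\gamma)^i\ge e^{-8n/\gamma}=e^{-\ell/4}$. By the strong Markov property and (4),
$$e^{-\ell/4}(h(q)-a-B)\le\mathbb E_qh(Z_{\sigma_i})=\mathbb E_q[(W-\sigma_i)_+\wedge N]\le e^{-\ell/2}h(q).$$
Since $e^{-\ell/4}\le1/2$, this proves (5). $\square$

#### Randomized machines

**Proposition 3.6.** *If there is a $B$-core with $B\le T^{1/5}$ and at most $m$ states, where $m\ge1$, then*
$$\mathbb E[R_T]\ge c\sqrt T\,(L^2+L^4/m).$$

*Proof.* Consider the $J\asymp L$ scales in $[T^{1/8},T^{1/4}]$. If one has price above $L^4$, Lemma 3.4 finishes the proof. Otherwise both parts of Proposition 3.5 apply to all of them with $\ell=L/8$.

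Part (a) gives $\Lambda(y)\ge cL$, so the prices sum to at least $cL^2$. With $\gamma_y=C_0y^2/\ell^2$, part (b), Cauchy–Schwarz and (3) give
$$\sum_y\Lambda(y)\ge cL^2\sum_y\frac{\gamma_y}{F(\gamma_y)}\ge\frac{cL^2J^2}{\sum_yF(\gamma_y)/\gamma_y}\ge\frac{cL^4}m.$$
Apply Lemma 3.4. $\square$

Taking $M=\mathcal Q$ proves the lower bound in (i) for $S\ge L$. It also shows that **every policy has regret at least $c\sqrt TL^2$**.

Let $c_0$ be the constant of Lemma 5.3. For $c_0L\le S\le L$, the rates in (i) and (ii) have orders $\sqrt TL^3$ and $\sqrt TL^2$. Those cases are therefore covered too.

Now let $2\le S\le c_0L$, and suppose first that $\min_{\mathcal Q}h>2$. A probe at time $t\le N$ that sees $x>0$ opens a block of expected regret at least $x(h(Q_t)-1)\ge x$. So the positive rewards collected by time $N$ have expectation at most $\mathbb E[R_T]$. The same holds for the positive rewards missed. Thus
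$$2\mathbb E[R_T]\ge\sum_{t\le N}\mathbb E(X_t)_+\ge cT^{3/2},$$
which is more than enough.

Otherwise the first gap of $\mathcal Q$ is at most 2. By Proposition 3.5(b) with $B=1$, and since $\ln^+x\le x$, Lemma 5.3 applies with $\alpha=2$, $\lambda=\Lambda$ and $\rho=S^{-1}\sum_y\Lambda(y)$. It gives
$$\sum_y\Lambda(y)\ge cS\,T^{1/S}L^{2-4/S}.$$
Lemma 3.4 completes the proof of (i).

#### Deterministic machines

Let $y=\max\mathcal Y\asymp\sqrt T$. If $\Lambda(y)>e^{-\ell_0}y^2$, then $\Lambda(y)\ge cT$. Otherwise Proposition 3.5(a) gives a state with $y^2/\Lambda(y)\le h(q)<N$. From this state the deterministic waiting chain is absorbed, so it cannot repeat a state before absorption. Thus $h(q)\le S$.

In both cases $\Lambda(y)\ge cT/S$. Lemma 3.4 and the general bound $c\sqrt TL^2$ prove (iv).

#### Fair-coin machines

A fair coin needs many states to produce a long delay. An integrality argument makes this quantitative, even when the delays share states.

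**Lemma 3.7.** *For a fair machine there are numbers $d_1\ge d_2\ge\dots\ge1$ with $\prod_jd_j\le2^S$ such that, for every $j\ge0$, there is a $\lceil Sd_{j+1}\rceil$-core with at most $j$ states.*

*Proof.* Put $V_0=\mathcal Q\setminus D$. For $V\subseteq V_0$, let $P_V$ be the transition matrix of the waiting chain restricted to $V$. The chain leaves $V$ almost surely, so its Green matrix $G_V=(I-P_V)^{-1}$ is finite.

Choose $q_j\in V_{j-1}$ to maximize $d_j:=G_{V_{j-1}}(q_j,q_j)$, and put $V_j=V_{j-1}\setminus\{q_j\}$. Once no states remain, set $d_j=1$ and $V_j=\varnothing$. Green functions decrease with the domain, so the $d_j$ are nonincreasing.

Cramer's rule gives $d_j=\det(I-P_{V_j})/\det(I-P_{V_{j-1}})$, so $\prod_jd_j=1/\det(I-P_{V_0})$. This is at most $2^S$, because $2(I-P_{V_0})$ is an integer matrix with positive determinant.

Finally, $G_V(q,q')\le G_V(q',q')$. The mean exit time from $V_j$ is therefore at most $Sd_{j+1}$, and $V_0\setminus V_j$ is the required core. $\square$

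For $L^2\le S\le L^3$, take $j=\lceil8S/L\rceil$. Then $d_{j+1}\le2^{S/j}\le T^{1/8}$, and Proposition 3.6 gives $\mathbb E[R_T]\ge c\sqrt T(L^2+L^5/S)$. For $S>L^3$, the general bound suffices.

Now let $S\le s(\beta)\log_2T$. Suppose that $\mathbb E[R_T]\le T^{1/2+\beta'}$ along an unbounded sequence of horizons, for some $0<\beta'<\beta$. By Lemma 3.4, every price is at most $CT^{\beta'}$.

Fix $j\ge0$ and take the core from Lemma 3.7, with $B=\lceil Sd_{j+1}\rceil$. Proposition 3.5(b) applies with $\ell=\ell_0$ to every $y\in\mathcal Y$ with $y^2\ge CBT^{\beta'}$. For each such $y$, it produces a gap in
$$\big[cy^2T^{-\beta'}/(j+1),\ Cy^2\big].$$
There are at least $\log_4(T^{1-\beta'}/B)-C$ such scales. Each of the at most $j$ gaps serves at most $\log_4(C(j+1)T^{\beta'})$ of them. Hence $B\ge\kappa_jT^{1-(j+1)\beta'}$, where $\kappa_j>0$ depends only on $j$.

Since $d_{j+1}\ge B/(2S)$, multiplying over the finitely many $j$ with $(j+1)\beta'<1$ gives
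$$T^{s(\beta)}\ge2^S\ge\prod_jd_{j+1}\ge T^{s(\beta')-o(1)}.$$
This contradicts $s(\beta')>s(\beta)$ and proves (iii).

#### Machines with a clock

Only the range $2\le S\le c_0L$ remains. By fixing the uniform inputs, we may assume that the machine depends only on the clock and the rewards. For $N<t\le2N$, let $w_t(q)$ be the value of $W_t\wedge N$ when $Q_t=q$. With $n(y,\ell)$ as in Lemma 5.1(d), define
$$\eta_y(w):=y^2\sum_{\ell=\ell_0}^{y}e^{-\ell}\,\mathbb I\{w>n(y,\ell)\},\qquad\lambda_t(y):=\min_q\Big(\frac{y^2}{w_t(q)}+\eta_y(w_t(q))\Big).$$

Suppose $\ell_0\le\ell\le y$ and $\lambda_t(y)\le e^{-\ell}y^2$. A minimizing state then satisfies
$$y^2/\lambda_t(y)\le w_t(q)\le n(y,\lfloor\ell\rfloor)\le C_0y^2/\ell.$$
So $\lambda_t$ satisfies hypothesis (6) of Lemma 5.3, with $\alpha=1$ and the $S$ numbers $w_t(q)$ in place of the $g_i$. We look for a time $t$ at which the other hypotheses hold.

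Fix $y\in\mathcal Y$ and $x>0$. Write $w=W_t\wedge N$ and $E_t=\{-3y\le X_t\le-2y\}$. If $w>y^2$, then $\eta_y(w)\ge1>y^2/w$. Therefore $\lambda_t(y)>x$ forces either $W_t\le\min\{y^2,2y^2/x\}$ or $\eta_y(w)>x/2$.

In the first case, on $E_t$, the next probe sees a value in $[-4y,-y]$ with conditional probability at least $c$. Such a probe costs at least $y$, and it arises in this way from at most $2y^2/x$ times $t$. Hence
$$\sum_t\mathbb P\big(E_t,\ W_t\le\min\{y^2,2y^2/x\}\big)\le Cy\,\mathbb E[R_y^-]/x.$$

For the second case, looking at round $t+n(y,\ell)$ and using Lemma 5.1(d) gives
$$ye^{-\ell/2}\sum_t\mathbb P\big(E_t,\ w>n(y,\ell)\big)\le\mathbb E[R_y^+].$$
Multiply by $ye^{-\ell/2}$ and sum over $\ell$ to get $\sum_t\mathbb E[\mathbb I_{E_t}\eta_y(w)]\le Cy\,\mathbb E[R_y^+]$.

Markov's inequality and $\mathbb P(E_t)\ge cy/\sqrt T$ now yield
$$\#\{t:\lambda_t(y)>x\}\le C\sqrt T\,\mathbb E[R_y^++R_y^-]/x.$$
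Integrate against $dx/x$ over $(\rho,\infty)$ and apply (1). For an absolute constant $C_1$,
$$\frac1N\sum_t\sum_{y\in\mathcal Y}\ln^+\frac{\lambda_t(y)}\rho\le\frac{C_1\mathbb E[R_T]}{\rho\sqrt T}.$$
Take $\rho=4C_1\mathbb E[R_T]/(S\sqrt T)$. Then the inner sum is at most $S$ for at least three quarters of the times $t$.

If none of these times has a state with $w_t(q)=1$, the machine surely waits in $3N/4$ rounds after time $N$. In that case $\mathbb E[R_T]\ge cT^{3/2}$. Otherwise Lemma 5.3 applies at one of these times and gives $\rho\ge cT^{1/S}L^{1-2/S}$. This proves (ii) and completes the proof of Theorem 3.1. $\square$

## 4 Conclusion

The logarithms in Corollary 3.2 have separate causes. The learner has to distinguish about $\ln T$ scales. Without a clock, each scale needs about $\ln T$ stages to prevent oversleeping. With only a fair coin, each stage costs about $\ln T$ states. The lower bounds show that sharing states removes none of these factors.

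We have not determined the leading constants. For fair machines with fewer than $\ln^2T$ states, Theorem 3.1 identifies only the exponent of $T$.

## 5 Appendix

### 5.1 Missing Details in Regret Decomposition

**Lemma 5.1 (Random walk estimates).** *Let $y\ge2$ be a scale.*

*(a) For $t\ge1$, $\mathbb P(X_t=x)\le C/\sqrt t$. If also $t\le2T$, then $\mathbb P(y/2\le|X_t|\le3y)\le C\omega_yy/\sqrt t$.*

*(b) $\mathbb P(\max_{s\le2y^2}|X_s|\le y/2)\ge c$.*

*(c) Let $y\ge32$. Then $\mathbb P(-3y\le X_t\le-2y)\ge cy/\sqrt t$ for $t\ge y^2$, and $\mathbb P(5y\le X_s\le6y)\ge c$ for $y^2/2\le s\le y^2$.*

*(d) There are absolute integers $K\ge16$ and $\ell_0\ge2K$ with the following property. For real $\ell\in[\ell_0,y]$, the number $n(y,\ell):=\lceil Ky^2/\ell\rceil$ satisfies*
$$n(y,\ell)\le2Ky^2/\ell\le y^2,\qquad\mathbb P(5y\le X_{n(y,\ell)}\le6y)\ge e^{-\ell/2}.$$

*Proof.* Stirling's formula gives the first bound in (a). It also gives
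$$\mathbb P(X_t=x)\ge ct^{-1/2}e^{-C_2x^2/t}\qquad\text{for }|x|\le t/2,\quad x\equiv t\pmod 2,$$
with an absolute constant $C_2$. Summing this estimate proves (c).

The second bound in (a) follows from the first if $y^2\le T$, and from $\mathbb EX_t^4\le3t^2$ otherwise. The probability in (b) is positive for each $y$ and has a positive limit by Donsker's theorem.

In (d), $12y\le n(y,\ell)\le y^2$, so the local estimate bounds the probability below by $ce^{-36C_2\ell/K}$. Choose $K\ge144C_2$, and then $\ell_0$ large. $\square$

**Lemma 5.2 (Staged timers).** *The duration $V=W-1$ of a staged timer satisfies $\mathbb P(V\ge w/2)\ge1/8$. If $\theta^2g\le1$, then $\mathbb Ee^{\theta^2W/2}\le2e^{\theta^2w}$.*

*Proof.* Let $G$ be the duration of one stage. For each of the three stages, the mean remaining time from any internal state is at most $g$. We use Kac's moment argument. Since
$$G^j\le j!\sum_{0\le s_1\le\dots\le s_j}\mathbb I\{G>s_j\},$$
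repeated use of the Markov property gives $\mathbb EG^j\le j!\,g^j$.

Thus $\mathbb EV=w$ and $\mathbb EV^2\le2w^2$, and the Paley–Zygmund inequality gives the first claim. Also $\mathbb Ee^{\theta^2G/2}\le(1-\theta^2g/2)^{-1}\le e^{\theta^2g}$. Multiply over the stages and use $e^{\theta^2/2}\le2$. $\square$

### 5.2 Missing Details in Lower Bound

**Lemma 5.3 (Covering all scales with few numbers).** *There are absolute constants $c_0,\delta>0$ with the following property. Let $\alpha\in\{1,2\}$ and $2\le S\le c_0L$. Let $g_1,\dots,g_S\ge0$ satisfy $\min_ig_i\le2$, and define $F$ by (2). Suppose that $\lambda:\mathcal Y\to(0,\infty)$ satisfies*
$$\ell_0\le\ell\le y,\quad\lambda(y)\le e^{-\ell}y^2\quad\Longrightarrow\quad y^2\le4\lambda(y)F(C_0y^2/\ell^\alpha).\tag{6}$$
*If $\rho>0$ and $\sum_{y\in\mathcal Y}\ln^+(\lambda(y)/\rho)\le S$, then $\rho\ge\delta\,T^{1/S}L^{\alpha(1-2/S)}$.*

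*Proof.* Increasing $\rho$ preserves the hypothesis. It therefore suffices to reach a contradiction when
$$\ln\rho=\Delta+\alpha\ln L,\qquad\Delta:=\frac{L-2\alpha\ln L}S+\ln\delta.$$
We fix $\delta<1$ at the end, and no constant $C$ below depends on it. Given $\delta$, choose $c_0\le1/10$ small enough that $\Delta\ge L/(2S)$. In particular $\rho\ge1$.

Put $u(y):=\ln(y^2/\rho)-S$. For every $y\in\mathcal Y$ we have $u(y)\le y$ and $\lambda(y)\le\rho e^S=e^{-u(y)}y^2$. Moreover,
$$u(\max\mathcal Y)\ge L-\Delta-\alpha\ln L-S-C\ge L/4.\tag{7}$$
So $\mathcal Y':=\{y\in\mathcal Y:u(y)\ge2\ell_0\}$ is nonempty. Any scale with $u(y)\ge2\ell_0$ is at least $e^{\ell_0}$, so $y_0:=\frac12\min\mathcal Y'$ satisfies $1\le u(y_0)\le2\ell_0$.

On $\mathcal Y'$, the numbers $\gamma_y:=C_0y^2/u(y)^\alpha$ at least double from one scale to the next. By (6), $F(\gamma_y)\ge e^{u(y)}/4>2$.

Every positive value of $F$ is a partial sum of the sorted $g_i$, and the first partial sum is at most 2. Hence $F(\gamma_y)$ takes $k\le S-1$ values on $\mathcal Y'$, each on a run of consecutive scales. Let $y_1<\dots<y_k$ be the last scales of these runs, and write $u_j=u(y_j)$ for $0\le j\le k$.

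Run $j$ starts at $2y_{j-1}$. Put $a_j:=F(\gamma_{2y_{j-1}})/\gamma_{2y_{j-1}}$. As in (3), $\sum_ja_j\le2S$. Applying (6) at $y_j$ gives
$$y_j^2\le16C_0\,\lambda(y_j)\,a_j\,y_{j-1}^2/u_{j-1}^\alpha.$$
Taking logarithms,
$$u_j-u_{j-1}\le\Delta+\alpha\ln(L/u_{j-1})+e_j,\tag{8}$$
where $e_j:=\ln(16C_0)+a_j+\ln^+(\lambda(y_j)/\rho)\ge0$ and $\sum_je_j\le CS$.

Let $i$ be the largest index in $\{0,\dots,k\}$ with $u_i\le u_0+iL/(2S)$. Then $1\le u_i\le u_0+i\Delta$, and $L/u_j\le2S/j$ for $j>i$. Summing (8) over $i<j\le k$ gives
$$u_k\le k\Delta+\alpha\ln L+\alpha\sum_{j=1}^S\ln\frac{2S}j+CS\le(S-1)\Delta+\alpha\ln L+CS.$$
Since $y_k=\max\mathcal Y$, comparison with (7) yields
$$L\le S\Delta+2\alpha\ln L+CS=L+S(\ln\delta+C).$$
This is false once $\delta<e^{-C}$. $\square$
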